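\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[a4paper, total={6.6in, 9.8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\moy}[1]{\langle #1\rangle}
\newcommand{\av}[1]{\overline{#1}}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Popt}{P_{\mathrm{opt}}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Sharp Limit to Open-Loop Control of the Load Resistor\\ in a Linear Energy Harvester Driven by White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vibration energy harvester usually works with a constant load resistance, and one may ask how much is gained by changing it according to a preassigned protocol. We study this question for the standard linear harvester with one mechanical mode, driven by white noise. We prove that, for all values of the parameters, no protocol with nonnegative resistance yields a long-time average power above $\Gamma=1.4492\ldots$ times that of the best constant load. The constant is sharp: it is approached for a stiff spring by opening the circuit at regular intervals. We also identify an explicit dimensionless number $N$ such that modulation gives a strict gain if $N>1$, while the constant load is the unique optimal cycle if $N\le1/15$. The constant load is also optimal at the parameters for which a gain was recently reported on perturbative grounds. If negative resistances are allowed, preassigned protocols approach the known limit of optimal feedback control.
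\end{abstract}

\section{Introduction}

The search for optimal protocols is a central theme in the study of driven stochastic systems~\cite{guery}. Its main tool, Pontryagin's principle, gives necessary conditions only, and second-variation tests for periodic operation~\cite{bittanti} are local. To know how much control can achieve, one needs bounds that hold for every protocol, however fast or strong.

Vibration energy harvesters are a natural setting for this problem. Under broadband forcing they are well described by a linear Langevin equation coupled to a circuit, and the best constant load is known exactly~\cite{halvorsen08,costanzo}. Halvorsen~\cite{halvorsen13} bounded the benefit of nonlinear springs at constant load. When the state can be measured, the optimal active load follows from linear-quadratic theory~\cite{scruggs}. Feedback has also been studied under one-directional power flow~\cite{cassidy}, and it underlies synchronous charge extraction, in which the transducer is emptied at the extrema of the motion~\cite{lefeuvre}. Time-dependent loads have been optimized for known deterministic forcing~\cite{le}. Recently, Shlivinski and Hadad~\cite{hadad} obtained sum rules for the reflection by a load with a modulated reactance.

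Lucente, Manacorda, Plati, Sarracino and Baldovin~\cite{lucente} raised a different question: can a resistance varied \emph{without any measurement} extract more power from white noise than the best constant one? They showed that the stationary optimum satisfies Pontryagin's conditions. For one choice of the parameters they computed other extremals perturbatively, and reported that these perform better. The global optimum, the possible size of the gain and its dependence on the parameters were left open.

In this work we treat their model non-perturbatively. Our main result is that the largest possible gain of a nonnegative open-loop resistance, over all protocols and all parameters, is exactly
\begin{equation}\label{eq:Gamma}
\Gamma=2\max_{t>0}\frac{1-\cos t}{t}=2\sin\varphi=1.44922\ldots,
\qquad \tan\frac\varphi2=\varphi=2.33112\ldots
\end{equation}
We then give an explicit number $N$ such that a gain exists for $N>1$ and is impossible for $N\le1/15$. The second range contains the experimental device of Ref.~\cite{costanzo}. We do not locate the threshold between these two values. We do settle the example of Ref.~\cite{lucente}, which has $N=1/4$: no closed cycle with nonnegative resistance outperforms the constant load there.

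Section~\ref{sec:model} defines the model and the admissible protocols. In Sec.~\ref{sec:bounds} we derive bounds valid for all of them. The theorems are stated and proved in Sec.~\ref{sec:results}, and Sec.~\ref{sec:discussion} contains final remarks. Two appendices collect the elementary estimates.

\section{Harvester dynamics and admissible protocols}
\label{sec:model}

In the dimensionless units of Ref.~\cite{lucente}, the position $x$, the velocity $v$ and the current $I$ obey
\begin{equation}\label{eq:model}
\dot x=v,\qquad \dot v=-\alpha x-\beta v-I+\xi,\qquad \dot I=v-\eps(t)I,\qquad \eps(t)=\zeta+u(t),
\end{equation}
where $\xi$ is Gaussian white noise with $\moy{\xi(t)\xi(t')}=2\delta(t-t')$. Here $\alpha\ge0$ is the stiffness, $\beta>0$ the friction, $\zeta\ge0$ the coil resistance and $u$ the load resistance. We write $X=(\sqrt\alpha\,x,v,I)$, dropping the first component if $\alpha=0$, and set $\omega=\sqrt{1+\alpha}$.

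A \emph{protocol} is a deterministic, bounded, measurable, periodic function $u\ge0$, not almost everywhere zero. Without noise, the energy $|X|^2/2$ decreases at the rate $\beta v^2+\eps I^2$, which vanishes over a whole period only if $X=0$. Hence the dynamics is exponentially stable and has a unique periodic state. Denoting the average over a period by an overline, we define
\[
P[u]=\av{u\moy{I^2}},\qquad \Popt=\sup_uP[u].
\]
In terms of the converted power $Q=\av{\moy{vI}}=\av{\eps\moy{I^2}}>0$, the energy balance reads
\begin{equation}\label{eq:balance}
\beta\,\av{\moy{v^2}}+Q=1,\qquad P[u]=Q-\zeta\,\av{\moy{I^2}}.
\end{equation}

The number $\Popt$ also bounds the other usual formulations of the problem.
\begin{itemize}
\item A process with equal initial and final covariances, as in Ref.~\cite{lucente}, is one period of a periodic state.
\item Dirac pulses of positive weight are limits of narrow bounded pulses. So are \emph{resets}, pulses of infinite weight which set $I$ to zero and deliver the energy $I^2/2$ to the load. The one-period propagator converges to a strict contraction, so the periodic state and its power converge as well.
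\item Any bounded $u\ge0$ on $[0,t_f]$, started from a state independent of the noise, harvests on average at most $t_f\Popt+\moy{|X(0)|^2}/2$. Indeed, the free and the noise-driven parts of $X$ are uncorrelated. The first delivers at most its initial energy. The covariance of the second is dominated by that of the periodic state obtained by repeating $u$.
\end{itemize}

For a constant load the power and its maximizer are~\cite{costanzo,lucente}
\begin{equation}\label{eq:Ps}
P_s(u)=\frac{1-\zeta/\eps}{1+\beta^2+\beta(\eps+\omega^2/\eps)},\qquad
u^*=\sqrt{\alpha+\frac{(\beta+\zeta)(1+\beta\zeta)}{\beta}}.
\end{equation}
With $\eps_*=\zeta+u^*$, the maximum is $P^*=1/(1+\beta^2+2\beta\eps_*)$. We define
\begin{equation}\label{eq:N}
K=1+2\alpha+\beta\eps_*,\qquad E=\eps_*^2-1-\alpha=\frac{\zeta}{\beta P^*},\qquad N=\frac KE,
\end{equation}
with $N=\infty$ if $\zeta=0$. Finally we put $L=1/\Gamma$, so that $0.69<L<0.6901$.

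\section{Global bounds}
\label{sec:bounds}

The first two subsections limit the size of the gain and assume $\alpha>0$. The last two concern its sign and allow $\alpha\ge0$.

\subsection{The load as a random delay}

Let $(x_s,v_s,I_s)(\tau)$ be the noiseless solution at time $s+\tau$ that starts from $(0,1,0)$ at time $s$. Take $s$ uniformly distributed over a period, and define
\[
(f,g)=2\,\mathbb E_s\int_0^\infty f_s(\tau)g_s(\tau)\,\de\tau,\qquad \|f\|^2=(f,f).
\]
By the It\^o isometry these products are the averaged second moments. For instance $Q=(v,I)$ and $\av{\moy{v^2}}=\|v\|^2$. We write $f_{\rm c}=\mathbb E_sf_s$ and $\tilde v=v-v_{\rm c}$. This is the usual orthogonal splitting of a periodic system into carrier and sidebands (see, e.g., Ref.~\cite{hadad}).

The key observation is that the voltage $U=\eps I=v-\dot I$ is the velocity after a random delay, whose averaged law has a decreasing density for every protocol.

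\begin{lemma}\label{lem:delay}
There are a mixture $k$ of uniform densities on intervals $(0,T)$ and a linear map $\mathcal K$ such that, for all $\psi\in L^2(0,\infty)$ independent of $s$,
\begin{equation}\label{eq:delay}
(\psi,U)=(\mathcal K\psi,v),\qquad \|\mathcal K\psi\|\le\|\psi\|,\qquad
(\mathcal K\psi)_{\rm c}=\int_0^\infty k(r)\,\psi(\cdot+r)\,\de r .
\end{equation}
Moreover,
\begin{equation}\label{eq:disc}
\|\dot I_{\rm c}-\tfrac34v_{\rm c}\|\le\tfrac34\|v_{\rm c}\|+\|\tilde v\| .
\end{equation}
\end{lemma}

\begin{proof}
The function $k_t(r)=\eps(t+r)\exp(-\int_t^{t+r}\eps)$ is a probability density in $r>0$. Solving the circuit equation gives $U_s(\tau)=\int_0^\tau k_{s+\tau'}(\tau-\tau')v_s(\tau')\,\de\tau'$. Define
\[
(\mathcal K\psi)_s(\tau)=\int_0^\infty k_{s+\tau}(r)\psi(\tau+r)\,\de r,\qquad
k(r)=\mathbb E_sk_s(r)=\mathbb E_s\Big[\eps(s)\,e^{-\int_{s-r}^s\eps}\Big].
\]
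Then \eqref{eq:delay} follows from Fubini's theorem and Jensen's inequality. The last expression is nonincreasing in $r$, so $k$ is a mixture of uniform densities (Khinchin's representation~\cite{feller}).

The Fourier transform of a uniform density has the form $(1-e^{-it})/(it)$. It lies in the disc of centre $1/4$ and radius $3/4$ exactly when $t^2+t\sin t-4(1-\cos t)\ge0$. This even function vanishes at zero. Its derivative $t(2+\cos t)-3\sin t$ is nonnegative for $t\ge0$, because
\[
\frac{\de}{\de t}\Big(t-\frac{3\sin t}{2+\cos t}\Big)=\Big(\frac{1-\cos t}{2+\cos t}\Big)^2 .
\]
By convexity and Plancherel's theorem, $\|k*v_{\rm c}-\frac14v_{\rm c}\|\le\frac34\|v_{\rm c}\|$. Also $(\psi,U_{\rm c}-k*v_{\rm c})=(\mathcal K\psi,\tilde v)$, so $\|U_{\rm c}-k*v_{\rm c}\|\le\|\tilde v\|$. Adding the two bounds gives \eqref{eq:disc}.
\end{proof}

\subsection{Two bounds on the converted power}

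Set $p=\beta/\omega$ and $\kappa=1/\omega^2\le1$. The first bound compares the harvester with a free oscillator, and it produces the constant $\Gamma$.

\begin{lemma}\label{lem:first}
Every protocol satisfies $\;1/Q\ge L+\beta\omega\max\{2L+0.73\,p,\ 0.8\,p\}$.
\end{lemma}

\begin{proof}
For $b>0$ let $S$ solve $\ddot S+b\omega\dot S+\omega^2S=0$ with $S(0)=0$, $\dot S(0)=1$. Define $g(b)$, which does not depend on $\omega$, by
\begin{equation}\label{eq:g}
\sup_{T>0}\frac1T\int_0^TS=\frac1{\omega g(b)} .
\end{equation}
The standard correlation functions of the damped oscillator give
\[
\|\dot S\|^2=\frac1{b\omega},\qquad \|S\|^2=\frac{\kappa}{b\omega},\qquad (\dot S,S(\cdot+r))=\frac{S(r)}{b\omega}.
\]
Since $k$ is a mixture of uniform densities, $(\dot S,\mathcal KS)\le\kappa/(b\,g(b))$.

Take the product of $\dot v+\beta v+\alpha x+I=0$ with $\dot S$ and integrate by parts, using $v(0)=1$ and $\dot I=v-U$. We obtain
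\[
2=(-\ddot S+\beta\dot S-\omega^2S,v)+(S,U)=\big((\beta+b\omega)\dot S+\mathcal KS,\,v\big).
\]
The Cauchy--Schwarz inequality and $\beta\|v\|^2=1-Q$ now give
\[
4pb\le(1-Q)\big[(p+b)^2+2\kappa(p+b)/g(b)+\kappa^2\big].
\]
With $b=p+\kappa j$ and $j\ge0$, this is
\begin{equation}\label{eq:dual}
\frac1Q\ge1+\frac{4pb}{\kappa D},\qquad D=\kappa(1+j^2)+\frac{2(p+b)}{g(b)} .
\end{equation}
In Appendix~\ref{app:step} we prove
\begin{equation}\label{eq:gbounds}
g(b)\ge2L+\tfrac34b\quad(b>0),\qquad g(b)\ge b+1.2\quad(b\ge0.7).
\end{equation}
In particular $g(b)\ge b$. Thus $j=0$ gives $D\le5$, and the bound with $0.8\,p$ follows because $\beta\omega=p/\kappa$. The choice of $j$ that gives the other bound is made in Appendix~\ref{app:j}.
\end{proof}

The second bound is needed when the effective resistance is large. The carrier obeys $\dot v_{\rm c}+\beta v_{\rm c}+\alpha x_{\rm c}+I_{\rm c}=0$. Put
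\[
V=\|v_{\rm c}\|^2,\quad J=\|I_{\rm c}\|^2,\quad Q_{\rm c}=(v_{\rm c},I_{\rm c}),\quad C=(x_{\rm c},I_{\rm c}),\quad R=(v_{\rm c},\dot I_{\rm c}).
\]
Taking products of this equation with $v_{\rm c}$, $x_{\rm c}$ and $I_{\rm c}$, we find
\begin{equation}\label{eq:moments}
\beta V+Q_{\rm c}=1,\qquad V=\alpha\|x_{\rm c}\|^2+C,\qquad R=\alpha C+\beta Q_{\rm c}+J .
\end{equation}
By \eqref{eq:balance}, $Q_{\rm c}=Q+\beta\|\tilde v\|^2>0$. We define the effective resistance as $\eps_{\rm c}=Q_{\rm c}/J$. The next argument extends to modulated loads the least-squares method of Ref.~\cite{halvorsen13}.

\begin{lemma}\label{lem:second}
Suppose $y=\eps_{\rm c}/\omega\ge1$. For $\lambda\in\{2/3,\,5/6\}$ and $\Lambda=2\lambda-\frac32\lambda^2$,
\[
\frac1Q\ge L+\beta\omega\,\Theta_\lambda,\qquad
\Theta_\lambda=\frac{y+\lambda\Lambda/y+\Lambda p}{1+\Lambda^2/(4y^2)} .
\]
\end{lemma}

\begin{proof}
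Squaring \eqref{eq:disc} gives $\|\dot I_{\rm c}\|^2\le\frac32R+\mathcal E$, with $\mathcal E=\frac32\sqrt V\|\tilde v\|+\|\tilde v\|^2$. Let $m=\eps_{\rm c}-\sqrt{\eps_{\rm c}^2-\Lambda}$, so that $2\eps_{\rm c}m-m^2=\Lambda$. We expand the square below using \eqref{eq:moments}, $(x_{\rm c},v_{\rm c})=(I_{\rm c},\dot I_{\rm c})=0$ and $(x_{\rm c},\dot I_{\rm c})=-Q_{\rm c}$. The terms in $C$ cancel, and
\[
0\le\|v_{\rm c}-\eps_{\rm c}I_{\rm c}-\lambda\dot I_{\rm c}-\alpha m x_{\rm c}\|^2
\le(1+\alpha m^2)V-\Big(\eps_{\rm c}+\frac\Lambda{\eps_{\rm c}}+\beta\Lambda+2\lambda\alpha m\Big)Q_{\rm c}+\lambda^2\mathcal E .
\]
Now $m=\Lambda/(\eps_{\rm c}+\sqrt{\eps_{\rm c}^2-\Lambda})$, and $1-\Lambda/\eps_{\rm c}^2\ge\alpha/\omega^2$. Hence $m\ge\Lambda/(2\eps_{\rm c})$ and $\alpha m^2\le\Lambda^2/(4y^2)$. Since $\lambda\le1$, it follows that $\omega\Theta_\lambda Q_{\rm c}\le V+\lambda^2\mathcal E$.

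Put $B=1+\beta\omega\Theta_\lambda$ and $t=\sqrt\beta\,\|\tilde v\|$. Then $BQ_{\rm c}\le1+\lambda^2\beta\mathcal E$ and $\beta V\le1-Q$, so
\[
BQ\le1+\tfrac32\lambda^2\sqrt{1-Q}\;t-(B-1)t^2\le1+\frac{9\lambda^4}{16}\,\frac{1-Q}{B-1}.
\]
If $BQ\le1$ there is nothing to prove. Otherwise $1-Q\le(B-1)Q$, and we get $1/Q\ge B-9\lambda^4/16$. Finally, $9\lambda^4/16<0.28<1-L$.
\end{proof}

\subsection{An exact formula for the gain}

We return to the stochastic process. Let $X^*$ be the stationary solution with load $u^*$, driven by the same noise as $X$. Its covariance matrix $\Sigma$ is given by~\cite{lucente}
\[
\moy{I^{*2}}=\moy{x^*I^*}=\sigma,\quad \moy{v^*I^*}=\eps_*\sigma,\quad \moy{x^*v^*}=0,\quad
\moy{v^{*2}}=\alpha\moy{x^{*2}}+\sigma=(\omega^2+\beta\eps_*+\eps_*^2)\sigma,
\]
where $\sigma=P^*/u^*$; the relations involving $x^*$ are needed only for $\alpha>0$. Define
\[
\eta=\frac\alpha{\eps_*}(x^*-I^*)-\dot I^*,\qquad \dot I^*=v^*-\eps_*I^* .
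\]
Both $\eta$ and $\dot I^*$ are uncorrelated with $I^*$, and
\begin{equation}\label{eq:eta}
\moy{\dot I^{*2}}=(\omega^2+\beta\eps_*)\sigma,\qquad \moy{\eta\dot I^*}=-K\sigma,\qquad
\moy{\eta^2}=\Big(1+4\alpha+\beta\eps_*+\frac{\alpha\beta}{\eps_*}\Big)\sigma .
\end{equation}

\begin{lemma}\label{lem:gain}
Let $\delta=u-u^*$ and $F=v-v^*$. Then
\begin{equation}\label{eq:gain}
P[u]-P^*=\beta P^*\Big[\,\av{\ell}-E\,\av{\moy{(I-I^*)^2}}\,\Big]-\beta\,\av{\moy{F^2}},
\end{equation}
where
\begin{equation}\label{eq:ell}
\ell=\Big(\frac{\de}{\de t}+\delta\Big)\moy{\eta I}=K\moy{I^*(I-I^*)}+(\beta+2\eps_*)\moy{\dot I^*I}+\moy{\eta F}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:model}, the drift of $\eta$ is $\eps_*\eta+KI^*+(\beta+2\eps_*)\dot I^*$. Together with $\moy{\eta v^*}=-K\sigma$, this gives the second equality in \eqref{eq:ell}.

Write the drift of $X^*$ as $-AX^*$. Then $A^T=\Pi A\Pi$ with $\Pi=\diag(1,-1,1)$. Moreover $A+A^T=2\diag(0,\beta,\eps_*)$ and $A\Sigma+\Sigma A^T=2\diag(0,1,0)$. Therefore the matrix $\mathcal G=(\zeta\,\mathrm{Id}+u^*\beta\,\Pi\Sigma\Pi)/\eps_*$ satisfies
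\[
A^T\mathcal G+\mathcal GA=2\diag(0,\beta,\zeta).
\]
Using $\zeta=\beta P^*E$, the last component of $\mathcal GX^*$ equals $\beta P^*\eta$. Thus
\[
\frac{\de}{\de t}\moy{X^{*T}\mathcal G(X-X^*)}=-2\beta\moy{v^*F}-2\zeta\moy{I^*(I-I^*)}-\beta P^*\delta\moy{\eta I}.
\]
The left side has zero average, and $\av{\delta\moy{\eta I}}=\av\ell$. Expanding $P[u]=1-\beta\av{\moy{v^2}}-\zeta\av{\moy{I^2}}$ around $X^*$ gives \eqref{eq:gain}.
\end{proof}

\subsection{When is the stationary optimum global?}

We use the storage-function method for optimality of steady states~\cite{angeli}. The storage function below is built from the length and the direction of the random variable $I$. Assume $\zeta>0$ and define the positive constants
\[
z^2=\frac{\moy{\dot I^{*2}}}{\eps_*^2\sigma},\qquad h^2=\frac{\eps_*^2\moy{\eta^2}}{E^2\sigma},\qquad
\gamma=\frac{\eps_*(\beta+2\eps_*)}E,\qquad M=\frac{\eps_*^2}{P^*E}\ge1 .
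\]
For $\lambda>0$ and $r\in[0,1]$, put $m=h+2h^2/\lambda$ and
\begin{equation}\label{eq:acd}
\begin{aligned}
a&=1-N-\frac{2h^2}\lambda\sqrt{1+z^2}-\frac{m^2}{4M},\\
c(r)&=|\lambda-\gamma r|z+rh+\frac{m(\lambda+rh)}{2M},\\
d(r)&=\frac\lambda2+r-\frac{rh(1+z)}2-\frac{(\lambda+rh)^2}{4M}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:criterion}
Suppose that for some $\lambda>0$ one has $a>0$ and $c(r)^2<4a\,d(r)$ at $r=0$ and $r=1$. Then every protocol satisfies $P[u]\le P^*$, with equality only if $u=u^*$ almost everywhere.
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|$ is the mean-square norm at a fixed time. Measure time in units of $1/\eps_*$, $\delta$ in units of $\eps_*$, currents in units of $\sqrt\sigma$, velocities in units of $\eps_*\sqrt\sigma$, and $\ell$ in units of $E\sigma$. Call $Y$ the rescaled $I^*$, and let $Z=\dot Y$ and $H=\eps_*\eta/(E\sqrt\sigma)$. Then
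\[
\|Y\|=1,\quad\|Z\|=z,\quad\|H\|=h,\quad\moy{YZ}=\moy{YH}=0,\quad\moy{HZ}=-N .
\]
The circuit equation becomes $\dot I=Y+Z+F-(1+\delta)I$, with $1+\delta\ge0$. By Lemma~\ref{lem:gain},
\[
\frac{P[u]-P^*}{\zeta\sigma}=\av{\Xi},\qquad \Xi=\ell-\|I-Y\|^2-M\|F\|^2 .
\]

The norm $\rho=\|I\|$ is positive, since the response of $I$ to a recent kick is nonzero. Put
\[
n=I/\rho,\qquad w=1-\rho,\qquad \vartheta=\|n-Y\|,
\]
and write $H_n=\moy{Hn}$, and likewise $Z_n$, $F_n$. Then $\|I-Y\|^2=w^2+\rho\vartheta^2$ and
\begin{equation}\label{eq:ell2}
\ell=-Nw-\tfrac12N\rho\vartheta^2+\gamma\rho Z_n+\moy{HF}.
\end{equation}
With $q=-\vartheta^2/2+Z_n+F_n$, the circuit equation and \eqref{eq:ell} give
\begin{align*}
\dot\rho&=1+q-(1+\delta)\rho,\qquad\qquad \rho\,\frac{\de H_n}{\de t}=\ell-(w+q)H_n,\\
\frac{\de}{\de t}\frac{\rho\vartheta^2}2&=-(1+\delta)\frac{\rho\vartheta^2}2-\frac{\vartheta^2}2+wZ_n+\moy{(n-Y)F}.
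\end{align*}
For the last equation we used $\rho\vartheta^2/2=\rho-\moy{YI}$.

Let $w_+=\max(w,0)$ and consider the storage function
\[
W=-(1-w_+^2)H_n+\frac\lambda2\rho\vartheta^2-\frac{2h^2}{3\lambda}w_+^3 .
\]
It is periodic and Lipschitz in time, so $\av\Xi=\av{\Xi+\dot W}$. The control enters $\dot W$ only through the term
\[
-(1+\delta)\rho\Big[\frac\lambda2\vartheta^2-2w_+H_n+\frac{2h^2}\lambda w_+^2\Big].
\]
This term is nonpositive because $|H_n|\le h\vartheta$. Dropping it, and setting $r=\min(\rho,1)$ and $r'=\min(\rho,1/\rho)\le r$, we get
\begin{align*}
\Xi+\dot W\le{}&-\frac r\rho\,w\ell+r'H_n(q-|w|)+\frac{2h^2}\lambda w_+^2(1+q)+\lambda wZ_n+\lambda\moy{(n-Y)F}\\
&-w^2-\Big(\rho+\frac\lambda2\Big)\vartheta^2-M\|F\|^2 .
\end{align*}
Insert \eqref{eq:ell2}, and use $w\le1$ together with
\[
|Z_n|\le z\vartheta,\qquad H_nZ_n\le\tfrac12(hz-N)\vartheta^2,\qquad 1-\tfrac12\vartheta^2+Z_n=\moy{n(Y+Z)}\le\sqrt{1+z^2}.
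\]
The middle bound holds because $(hz-N)/2\ge0$ is the largest eigenvalue of the quadratic form $f\mapsto\moy{Hf}\moy{Zf}$. The terms linear in $F$ are at most $[m|w|+(\lambda+rh)\vartheta]\,\|F\|$. Maximizing over $\|F\|$ yields
\[
\Xi+\dot W\le-a\,w^2+c(r)|w|\vartheta-d(r)\vartheta^2 .
\]
Since $c$ is nonnegative and convex and $d$ is concave, $c^2<4ad$ on all of $[0,1]$. The form on the right is therefore negative definite, and $P[u]\le P^*$. Equality forces $I=I^*$. The mechanical equation then gives $F=0$, and the circuit equation gives $\delta=0$.
\end{proof}

\section{Results}
\label{sec:results}

\subsection{The largest possible gain}

\begin{theorem}\label{thm:ceiling}
For model \eqref{eq:model} with open-loop protocols $u\ge0$, and for all $\alpha\ge0$, $\beta>0$, $\zeta\ge0$,
\[
\Popt\le\Gamma P^* .
\]
The constant is the best possible: for fixed $\beta$ and $\zeta$, $\Popt/P^*\to\Gamma$ as $\alpha\to\infty$. In this limit it is asymptotically optimal to keep $u=0$ and reset the current at intervals $\varphi/\sqrt\alpha$.
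\end{theorem}

\begin{proof}
Let $\alpha>0$ and $y=\max(1,\eps_{\rm c}/\omega)$. In Appendix~\ref{app:max} we check that, for all $p>0$ and $y\ge1$,
\begin{equation}\label{eq:max}
\max\{2L+0.73\,p,\ 0.8\,p,\ \Theta_{5/6},\ \Theta_{2/3}\}\ge L\,(p+y+1/y).
\end{equation}
For $y=1$ the first entry suffices. Lemmas~\ref{lem:first} and~\ref{lem:second} thus give, with $\eps_1=\omega y$,
\[
\frac1Q\ge L\Big[1+\beta^2+\beta\Big(\eps_1+\frac{\omega^2}{\eps_1}\Big)\Big].
\]
Moreover $\av{\moy{I^2}}\ge J=Q_{\rm c}/\eps_{\rm c}\ge Q/\eps_1$, so $0<P[u]\le Q(1-\zeta/\eps_1)$. Comparing with \eqref{eq:Ps},
\[
P[u]\le\Gamma P_s(\eps_1-\zeta)\le\Gamma P^* .
\]
For a fixed protocol, $P[u]=2\,\mathbb E_s\int_0^\infty u(s+\tau)I_s(\tau)^2\de\tau$ is lower semicontinuous in $\alpha$ by Fatou's lemma. Since $P^*$ is continuous, the bound extends to $\alpha=0$.

Now take resets with period $T=\varphi/\sqrt\alpha$, and let $\alpha\to\infty$. The covariance of $X$ never exceeds $\mathrm{Id}/\beta$: the difference obeys a Lyapunov equation with nonnegative source, and resets preserve the inequality. Hence $I=O(T)$ in mean square. The propagator of the uncoupled oscillator $(\sqrt\alpha x,v)$ has norm at most $2e^{-\beta t/2}$ for $\alpha\ge\beta^2$. Therefore $v=v^\circ+O(T)$, where $(x^\circ,v^\circ)$ is the stationary uncoupled oscillator. The current just before a reset is then $x^\circ(T)-x^\circ(0)+O(T^2)$, with variance $2(1-\cos\varphi+o(1))/(\alpha\beta)$. The power is this variance divided by $2T$, namely
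\[
\frac{1-\cos\varphi+o(1)}{\varphi\,\beta\sqrt\alpha}=\frac{\Gamma+o(1)}{2\beta\sqrt\alpha}.
\]
On the other hand, $P^*=(1+o(1))/(2\beta\sqrt\alpha)$.
\end{proof}

\subsection{The sign of the gain}

\begin{theorem}\label{thm:sign}
Consider model \eqref{eq:model} with open-loop protocols $u\ge0$, and let $N$ be given by \eqref{eq:N}.
\begin{enumerate}
\item[(a)] If $N>1$, in particular whenever $\zeta=0$, then $\Popt>P^*$. More precisely, for any fixed parameters the protocol $u=u^*(1+\cos\nu t)$ satisfies
\[
P[u]-P^*=\frac{\beta u^*P^{*2}}{2\nu^2}\,(K-E)+O(\nu^{-3})\qquad(\nu\to\infty).
\]
\item[(b)] If $N\le1/15$, or if $(\alpha,\beta,\zeta)=(0,1,2)$, then $\Popt=P^*$. The only protocol attaining this value is $u=u^*$ almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Delta=u^*\sin(\nu t)/\nu$, so that $\dot\Delta=\delta$. The vector $\hat X=(\sqrt\alpha x,v,e^\Delta I)$ is bounded in mean square. It solves the equation of $X^*$ with the two coupling coefficients multiplied by $e^{\pm\Delta}$. Now $e^{\pm\Delta}-1=\pm\Delta+O(\nu^{-2})$, and $\Delta$ has a primitive of order $\nu^{-2}$. One integration by parts in the variation-of-constants formula gives $\hat X-X^*=O(\nu^{-2})$ in mean square. Hence
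\[
I-I^*=-\Delta I^*+O(\nu^{-2}),\qquad F=O(\nu^{-2}),\qquad \ell=-K\sigma\Delta+O(\nu^{-2}).
\]
By \eqref{eq:ell}, $e^\Delta\ell$ is the derivative of a periodic function. Therefore
\[
\av\ell=\av{(1-e^\Delta)\ell}=K\sigma\,\av{\Delta^2}+O(\nu^{-3}).
\]
The claim follows from \eqref{eq:gain} and $\sigma u^*=P^*$.

(b) We apply Lemma~\ref{lem:criterion}. The definitions give $z^2\le N$, $\beta/\eps_*\le N$ and $1\le\eps_*^2/E\le1+N$. By \eqref{eq:eta}, $\moy{\eta^2}\le(2+N/2)K\sigma$. Thus
\[
h^2\le N(1+N)(2+N/2),\qquad 2\le\gamma\le(1+N)(2+N).
\]
For $N\le1/15$ this yields $z\le0.259$, $h\le0.381$ and $\gamma\le2.205$, and we recall that $M\ge1$. For $(\alpha,\beta,\zeta)=(0,1,2)$ we have
\[
\eps_*=5,\qquad N=\tfrac14,\qquad z^2=\tfrac6{25},\qquad h^2=\tfrac{25}{96},\qquad \gamma=\tfrac{55}{24},\qquad M=\tfrac{25}2 .
\]
Substitution in \eqref{eq:acd} gives the following bounds.
\begin{center}
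\begin{tabular}{lcccccc}
\toprule
& $\lambda$ & $a\ge$ & $c(0)\le$ & $d(0)\ge$ & $c(1)\le$ & $d(1)\ge$\\
\midrule
$N\le1/15$ & 1 & 0.52 & 0.60 & 0.25 & 1.16 & 0.78\\
$(\alpha,\beta,\zeta)=(0,1,2)$ & 2 & 0.44 & 1.05 & 0.92 & 0.74 & 1.49\\
\bottomrule
\end{tabular}
\end{center}
In both rows $c^2<4ad$ at $r=0$ and at $r=1$.
\end{proof}

\subsection{Two explicit examples}

For the electromagnetic harvester of Ref.~\cite{costanzo}, the values tabulated in Ref.~\cite{lucente} are $\alpha=3.22$, $\beta=0.0966$ and $\zeta=4.74$. They give $\eps_*\simeq13.47$ and $N\simeq0.049<1/15$. Within the model, no preassigned modulation of its load resistor can improve this device.

The point $(\alpha,\beta,\zeta)=(0,1,2)$ is the one studied numerically in Ref.~\cite{lucente}. By Theorem~\ref{thm:sign}(b), every closed cycle with $u\ge0$, pulses included, has average power at most $P^*=1/12$. The protocols of that work solve linearized equations and, as its authors note, they restore the initial covariance only approximately. The gains reported for them therefore cannot persist in cyclic operation. Their general conclusion, that a time-dependent resistance can beat every constant one, is nevertheless correct: Theorem~\ref{thm:sign}(a) proves it for $N>1$.

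\subsection{The role of passivity}

The picture changes if the resistance may become negative, even though the energy it returns to the harvester is subtracted in $P[u]$. A fast modulation, in the spirit of vibrational control~\cite{meerkov}, can then cancel the inductance of the coil.

\begin{theorem}\label{thm:signed}
Allow $u$ to be any bounded periodic real function for which \eqref{eq:model} is exponentially stable. Then
\[
\sup_uP[u]=\sup_{\eps_0>0}\frac{1-\zeta/\eps_0}{1+\beta\eps_0}=\big(\sqrt{1+\beta\zeta}-\sqrt{\beta\zeta}\big)^2 .
\]
\end{theorem}

\begin{proof}
Suppose $P[u]>0$ and let $\eps_0=Q/\av{\moy{I^2}}$. The Cauchy--Schwarz inequality gives $\av{\moy{v^2}}\ge\eps_0Q$. By \eqref{eq:balance}, $Q\le1/(1+\beta\eps_0)$ and $P[u]=Q(1-\zeta/\eps_0)$. This proves the upper bound.

Conversely, fix $\eps_0>0$. Let $f>0$ be smooth and periodic with $\av f=1$, and put $l=1/\av{f^{-1}}$. Choose $\eps(t)=\eps_0/l-\frac{\de}{\de t}\log f(\nu t)$ and write $I=f(\nu t)\hat I$. Then
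\[
\dot v=-\alpha x-\beta v-f\hat I+\xi,\qquad \frac{\de\hat I}{\de t}=\frac vf-\frac{\eps_0}l\hat I .
\]
The averaged system is a stable harvester with inductance $l$ and total resistance $\eps_0$. By the averaging theorem for linear periodic equations, the dynamics is stable for large $\nu$ and the covariances converge. Hence
\[
P[u]\to\frac{1-\zeta\,\av{f^2}/\eps_0}{1+\beta\eps_0+\beta^2l+\beta(l+\alpha l^2)/\eps_0}.
\]
Taking $f$ constant except for a narrow and very deep dip, we get $\av{f^2}\to1$ and $l\to0$.
\end{proof}

The upper bound uses only \eqref{eq:balance}, so it also holds with feedback: it is the linear-quadratic limit~\cite{scruggs} for this model. The new point is that it can be approached without measuring anything.

\section{Discussion}
\label{sec:discussion}

For the single-mode linear harvester under white noise, a preassigned nonnegative resistance can raise the average power by at most $\Gamma-1\simeq45\%$. This value is approached for a stiff spring, by briefly opening the circuit once every $\varphi/2\pi\simeq0.371$ mechanical periods. The protocol resembles synchronous charge extraction~\cite{lefeuvre}, with a clock in place of the peak detector. The limit arises because any such load acts, on average, as a delay with decreasing density, and periodic resets produce the extreme points among these densities.

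Some questions remain open. The constant $1/15$ is not optimized, and we have not found the boundary of the stationary regime within $1/15<N\le1$. Where a gain exists, we have identified the optimal protocol only asymptotically. Finally, Theorem~\ref{thm:ceiling} does not cover several mechanical modes, coloured noise or a resistor driven by feedback, and it would be interesting to know what replaces $\Gamma$ in those cases.

\appendix

\section{Step response of the damped oscillator}
\label{app:step}

We prove \eqref{eq:gbounds}. Take $\omega=1$ and let $d(t)=\int_0^tS$, so that $\ddot d+b\dot d+d=1$ and $1/g=\max_Td(T)/T$.

\emph{The case $b\ge0.7$.} At a maximizer, $S(T)=d(T)/T=1/g$. The function $f=gS-1$ has zero mean on $[0,T]$; call $A^2$ its mean square. Multiplying the equation by $S$ and integrating gives
\[
g-b=\frac T2+\frac1{2T}+bA^2 .
\]
Integrating the equation itself gives
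\[
g-b=\frac T2+\frac1T+\frac1T\int_0^T\Big(\frac T2-t\Big)f\,\de t\ \ge\ \frac T2+\frac1T-\frac{AT}{\sqrt{12}} .
\]
If $T\ge1.865$, the first relation yields $g-b\ge1.2$. Otherwise we combine the two with weights $2/5$ and $3/5$ and minimize over $A$:
\[
g-b\ge\frac T2+\frac{0.8}T-\frac{3T^2}{160\,b}\ge0.45\,T+\frac{0.8}T\ge1.2 .
\]
This is the second bound in \eqref{eq:gbounds}. It implies the first one for $b\ge0.73$.

\emph{The case $b\le0.73$.} Here $S=e^{-bt/2}\sin(\nu t)/\nu$ with $\nu^2=1-b^2/4$. The function $\psi(t)=\csc^2t-t^{-1}\cot t$ has nonnegative Taylor coefficients, so it increases on $(0,\pi)$. Also $\partial(\nu\cot\nu t)/\partial(\nu^2)=-\frac t2\psi(\nu t)$, and $\varphi\psi(\varphi)<5.4$. Hence, for $t\le\varphi$,
\[
\frac{\de}{\de t}\log\frac S{\sin t}=-\frac b2+\nu\cot\nu t-\cot t\le-\frac b2+\frac{5.4\,b^2}8<0 .
\]
So $S/\sin t$ decreases on $(0,\varphi]$. In particular $\dot S(\varphi)<0$ and
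\[
\frac{S(\varphi)}{d(\varphi)}\le\frac{\sin\varphi}{1-\cos\varphi}=\frac1\varphi .
\]
The function $S$ keeps decreasing up to its first zero, where $d$ has its global maximum. For $T\ge\varphi$ we thus have $d(T)\le d(\varphi)+(T-\varphi)S(\varphi)\le Td(\varphi)/\varphi$, and it suffices to consider $T\le\varphi$.

From $\ddot d+d=1-bS$ we get $d(T)=1-\cos T-b\int_0^TS(t)\sin(T-t)\,\de t$. Let
\[
\mu=\frac{\sin T-T\cos T}{2(1-\cos T)}>0,\qquad\text{so that}\qquad\int_0^T\sin t\,[\sin(T-t)-\mu]\,\de t=0 .
\]
We have $\mu\le\sin T$. This is clear for $T\le\pi/2$. For $\pi/2\le T\le\varphi$ it reads $(1+2|\cos T|)\sin T\ge T|\cos T|$, which follows from $\sin T>0.72$, $|\cos T|<0.69$ and $T<2.34$. Thus the concave function $\sin(T-t)-\mu$ changes sign once on $(0,T)$, from positive to negative. As $S/\sin t$ decreases, $\int_0^TS(t)\sin(T-t)\,\de t\ge\mu\,d(T)$. Therefore
\[
\frac T{d(T)}\ge\frac T{1-\cos T}+b\,q,\qquad
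q=\frac{T(\sin T-T\cos T)}{2(1-\cos T)^2}\ge\frac{\frac23(1-T^2/10)}{(1-T^2/12+T^4/360)^2},
\]
by the alternating Taylor series. In the variable $T^2$ the last numerator is affine and the denominator is convex, so positive lower bounds need only be checked at the ends of an interval. The fraction equals $2/3$ at $T=0$ and exceeds $0.76$ at $T=\pi/2$ and at $T=\varphi$. On $[\pi/2,\varphi]$ we get $T/d\ge2L+\frac34b$. On $(0,\pi/2]$ we get $T/d\ge\frac\pi2+\frac23b\ge2L+\frac34b$. \qed

\section{Elementary inequalities}

\subsection{End of the proof of Lemma~\ref{lem:first}}
\label{app:j}

By \eqref{eq:dual}, the bound $1/Q\ge L+\beta\omega\Theta$ follows from
\begin{equation}\label{eq:need}
4p(p+\kappa j)\ge D\,[\,p\Theta-\kappa(1-L)\,],
\end{equation}
and we may assume that the bracket is positive. By \eqref{eq:gbounds}, $g(b)\ge G+c\kappa j$, where
\[
(G,c)=(2L+\tfrac34p,\ \tfrac34)\quad\text{for }p\le0.7,\qquad (G,c)=(p+1.2,\ 1)\quad\text{for }p>0.7 .
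\]
Consequently
\[
D\le\frac{4p}G+\kappa D_1,\qquad D_1=1+j^2+\frac{2j(G-2cp)}{G(G+c\kappa j)}\ge(1-j)^2\ge0 .
\]
Insert this in \eqref{eq:need} and drop the nonpositive term $-\kappa^2D_1(1-L)$ on the right. Put $j=\theta/G$, and use $\kappa\le1$ and $4(1-L)>1.239$. It then suffices to have $\Theta\le G$ and
\begin{equation}\label{eq:suff}
4p(G-\Theta)+4\theta+1.239\ \ge\ \Theta\Big[G+\frac{\theta^2}G+\frac{2\theta(G-2cp)}{G^2+c\kappa\theta}\Big].
\end{equation}
In each of the three ranges below, $2L+0.73\,p\le\Theta\le G$.

\emph{Range $p\le0.7$.} Take $\Theta=G$ and $\theta=3-4L/G$. Since $G-2cp=4L-G>0$, we may drop $c\kappa\theta$, and \eqref{eq:suff} reduces to $(3-4L/G)^2+1.239-G^2\ge0$. The left side is concave for $G\ge2L$. It exceeds $0.33$ at $p=0$ and $0.01$ at $p=0.7$.

\emph{Range $0.7<p\le1.2$.} Take $\Theta=0.73\,G+0.505$ and $\theta=2$. Here $G-2cp=2.4-G\ge0$. Dropping $c\kappa\theta$ and the first term of \eqref{eq:suff}, we need
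\[
(0.73\,G+0.505)(G+9.6/G^2)\le9.239 .
\]
The left side is convex. It is below $8.63$ at $G=1.9$ and below $9.18$ at $G=2.4$.

\emph{Range $p\ge1.2$.} Take the same $\Theta$ and $\theta=5/2$. Now $G-2cp\le0$, so the worst case is $\kappa=1$. The difference of the two sides of \eqref{eq:suff}, multiplied by $G(G^2+2.5)$, is
\begin{multline*}
0.35\,G^5-3.821\,G^4+13.6255\,G^3-18.94375\,G^2+16.69125\,G-7.890625\\
\ge(G-4.6)^2\,(0.35\,G^3-0.601\,G^2+0.69\,G+0.12)+3.22\,G-10.52 .
\end{multline*}
For $G\ge2.4$ the cubic factor exceeds $3$. The expression is thus at least $3(G-4.6)^2+3.22(G-4.6)+4.29$, which is positive. \qed

\subsection{Proof of inequality~(\ref{eq:max})}
\label{app:max}

Suppose that the first two entries are both smaller than $L(p+y+1/y)$. Since $L<0.6901$, this implies
\begin{equation}\label{eq:py}
py<17.3\,(y-1)^2,\qquad py<6.28\,(y^2+1).
\end{equation}

For $y\le1.3$ we use $\lambda=5/6$, $\Lambda=5/8$. We have
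\[
L\Big(1+\frac{25}{256y^2}\Big)\Big(p+y+\frac1y\Big)\le0.7575\,p+0.6901\,y+\frac{0.825}y,
\]
so it suffices that $0.3099(y^2-1)\ge0.1325\,py$. By \eqref{eq:py} the right side is at most $2.3(y-1)^2$, and $0.3099(y+1)\ge2.3(y-1)$ in this range.

For $y\ge1.3$ we use $\lambda=\Lambda=2/3$. It suffices that
\[
0.3099\,y^2-0.3224-\frac{0.0767}{y^2}\ \ge\ py\Big(0.0235+\frac{0.0767}{y^2}\Big).
\]
If $y\le3$, the first bound in \eqref{eq:py} and $4(y-1)\le y^2$ show that the right side is at most $0.407(y-1)^2+0.332(y-1)$. The difference of the two sides is then at least
\[
-0.0971\,y^2+0.482\,y-0.3974-0.0767/y^2 .
\]
This function is concave, and it exceeds $0.01$ at $y=1.3$ and at $y=3$. If $y\ge3$, the second bound in \eqref{eq:py} shows that the right side is at most $0.202(y^2+1)$. The left side is at least $0.3099\,y^2-0.331$, which is larger. \qed

\begin{thebibliography}{99}

\bibitem{guery} D. Gu\'ery-Odelin, C. Jarzynski, C. A. Plata, A. Prados and E. Trizac. Driving rapidly while remaining in control: classical shortcuts from Hamiltonian to stochastic dynamics. \emph{Rep. Prog. Phys.} 86, 035902 (2023).

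\bibitem{bittanti} S. Bittanti, G. Fronza and G. Guardabassi. Periodic control: a frequency domain approach. \emph{IEEE Trans. Autom. Control} 18, 33 (1973).

\bibitem{halvorsen08} E. Halvorsen. Energy harvesters driven by broadband random vibrations. \emph{J. Microelectromech. Syst.} 17, 1061 (2008).

\bibitem{costanzo} L. Costanzo, A. Lo Schiavo, A. Sarracino and M. Vitelli. Stochastic thermodynamics of an electromagnetic energy harvester. \emph{Entropy} 24, 1222 (2022).

\bibitem{halvorsen13} E. Halvorsen. Fundamental issues in nonlinear wideband-vibration energy harvesting. \emph{Phys. Rev. E} 87, 042129 (2013); arXiv:1209.3184.

\bibitem{scruggs} J. T. Scruggs. An optimal stochastic control theory for distributed energy harvesting networks. \emph{J. Sound Vib.} 320, 707 (2009).

\bibitem{cassidy} J. T. Scruggs and I. L. Cassidy. Optimal and sub-optimal power management in broadband vibratory energy harvesters with one-directional power flow constraints. \emph{Proc. SPIE} 7643, 76430Y (2010).

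\bibitem{lefeuvre} E. Lefeuvre, A. Badel, C. Richard and D. Guyomar. Piezoelectric energy harvesting device optimization by synchronous electric charge extraction. \emph{J. Intell. Mater. Syst. Struct.} 16, 865 (2005).

\bibitem{le} T. T. T. Le, B. D. Truong, F. Jost, C. P. Le, E. Halvorsen and S. Sager. Synthesis of optimal controls and numerical optimization for the vibration-based energy harvesters. arXiv:1608.08885 (2016).

\bibitem{hadad} A. Shlivinski and Y. Hadad. Sum rules and bounds on the reflection by linear time-varying loads. arXiv:2612.38205 (2026).

\bibitem{lucente} D. Lucente, A. Manacorda, A. Plati, A. Sarracino and M. Baldovin. Optimal control of an electromechanical energy harvester. arXiv:2501.07735 (2025).

\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Sec.~V.9. Wiley (1971).

\bibitem{angeli} D. Angeli, R. Amrit and J. B. Rawlings. On average performance and stability of economic model predictive control. \emph{IEEE Trans. Autom. Control} 57, 1615 (2012).

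\bibitem{meerkov} S. M. Meerkov. Principle of vibrational control: theory and applications. \emph{IEEE Trans. Autom. Control} 25, 755 (1980).

\end{thebibliography}

\end{document}
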